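# Hypergraphic Environments Are Close to Exact Ones Precisely on β-Acyclic Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hypergraphic environment, the law of each hyperedge's next state is determined, up to an error $\epsilon$ in total variation, by the states and actions inside that hyperedge. We ask whether such an environment must be close to one with $\epsilon=0$. We prove that this holds, uniformly over finite state and action spaces, if and only if the hypergraph is β-acyclic. For $n$ agents and hyperedges of size at most $m$, the distance is then $O(nm\epsilon)$, and this order is optimal. If the shortest β-cycle has length $k$, the distance can stay above $1/(3k)$ as $\epsilon\to0$, and every exact model then mispredicts the return of some policy by a constant. We also determine the worst-case dependence on the size of the state spaces. In particular, a three-party strategy can be arbitrarily close to non-signalling on every input and yet far from every non-signalling strategy.

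## 1 Introduction

Scalable multi-agent reinforcement learning relies on dynamics that are nearly local, and there are two ways to make this precise. The first asks that the whole transition kernel be close to an exactly decomposable one. The constant $\xi$ of Ma et al. (2024) and the Markov entanglement of Chen & Peng (2025) are distances of this kind. The second, introduced with the HygRL framework (Anonymous, 2026), gives each hyperedge its own surrogate kernel and its own error. It does not require the surrogates of overlapping hyperedges to come from a common model. This raises a basic question: *is an environment with small per-hyperedge errors a small perturbation of one with no error?*

The closest earlier results concern non-signalling strategies, since a hyperedge has zero error exactly when the remaining agents cannot signal to it. Holenstein (2009) proved that an almost non-signalling two-party strategy is close to a non-signalling one, with a constant independent of the alphabets. Lancien & Winter (2016, Lemma 10) extended this to disjoint groups, and recorded as open the case of three or more parties with all non-signalling constraints. These works average the error over an input distribution. For that version the anticorrelation game is an obstruction (Arnon-Friedman et al., 2016; Holmgren & Yang, 2019), because a strategy may signal heavily on an input that is never asked. A hypergraphic environment excludes this, as its error is a supremum over all inputs.

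For uniformly small error, Buhrman et al. (2014) obtain a constant that depends on the game, and Chiesa et al. (2019) treat binary outputs. Holden & Kalai (2020) give an alphabet-independent conversion to non-signalling strategies, which retains only a fraction of the winning probability. These results do not decide whether uniformly small errors force a small distance when groups overlap.

In this paper, we answer the question for every hypergraph. Our contributions are the following.

**(i) An exact model for β-acyclic hypergraphs.** We construct an exact environment within distance $16n(m+1)\epsilon$, and show that the factor $nm$ is necessary (Theorem 1). Its error on each hyperedge does not depend on $n$.

**(ii) An obstruction on every other hypergraph.** Whenever there is a β-cycle, some environments have vanishing error and stay a constant distance from all exact ones (Theorem 2). The gap is visible in the returns of constant policies (Corollary 1).

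**(iii) The sharp dependence on the state spaces.** If each agent has at most $q$ states and two hyperedges share at most $\omega$ agents, the distance is $O_{\mathcal H}(q^\omega\epsilon)$. For every $\omega\ge1$ some hypergraph attains this exponent (Theorem 3).

## 2 Model Formulation

Let $\mathcal H=(\mathcal N,\mathcal E)$ be a hypergraph on $n$ agents, and let $m$ be its largest hyperedge size. Agent $i$ has a finite state space $\mathcal S_i$ and a finite action space $\mathcal A_i$. We write $z=(s,a)\in\mathcal Z$ for a global state-action pair, $x\in\mathcal S$ for the next state, and $P(z)$ for the law of $x$. Subscripts restrict to sets of agents, and $\Pi_A$ takes the marginal on $\mathcal S_A$. The total variation distance is $\|\cdot\|$, and $|\nu|$ is the mass of a nonnegative measure $\nu$. An object indexed by $z$ is *$A$-local* if it depends only on $z_A$.

Following Anonymous (2026, Definition 1), the transition errors of $P$ are
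$$\epsilon_p(e)=\min_{P_e:\mathcal Z_e\to\Delta(\mathcal S_e)}\ \max_{z}\|\Pi_eP(z)-P_e(z_e)\|,\qquad \epsilon=\max_{e\in\mathcal E}\epsilon_p(e).$$

**Definition 1 (Exact Environment).** *A transition kernel $Q$ is* exact *if $\Pi_eQ$ is $e$-local for every $e\in\mathcal E$. The global and local distances of $P$ from exactness are*
$$\xi(P)=\min_{Q\text{ exact}}\max_z\|P(z)-Q(z)\|,\qquad \xi_{\rm loc}(P)=\min_{Q\text{ exact}}\max_{e,z}\|\Pi_eP(z)-\Pi_eQ(z)\|.$$

**Discussion.** In an exact environment, every hyperedge evolves as a Markov decision process of its own. Clearly $\epsilon\le\xi_{\rm loc}\le\xi$, and our question is whether these inequalities can be reversed up to constants.

**Definition 2 (β-Cycle).** *A* β-cycle *of length $k\ge3$ consists of distinct agents $v_1,\dots,v_k$ and hyperedges $e_1,\dots,e_k$ such that $e_j\cap\{v_1,\dots,v_k\}=\{v_j,v_{j+1}\}$, with indices modulo $k$. A hypergraph with no β-cycle is* β-acyclic.

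We use one published result, due to Brouwer & Kolen (1980); see also Brault-Baron (2016). Write $[v]=\{1,\dots,v\}$.

**Proposition 1.** *If $\mathcal H$ is β-acyclic, its agents can be numbered $1,\dots,n$ so that, for every $v$, the sets $e\cap[v]$ with $v\in e\in\mathcal E$ are totally ordered by inclusion.*

**Remark.** Vorob'ev (1962) characterized the extendability of consistent marginals by the weaker condition now called α-acyclicity. That condition cannot govern our question. Adding the hyperedge $\mathcal N$ makes any hypergraph α-acyclic, and changes neither $\epsilon$ nor $\xi$.

## 3 Our Method

In this section, we construct the exact model. We give an overview and then describe its two steps, trimming and completion.

### 3.1 Algorithmic Overview

Fix a reference pair $o\in\mathcal Z$ and a default state $0\in\mathcal S_i$ for each agent. For $A\subseteq\mathcal N$, let $\bar A$ be the intersection of the hyperedges containing $A$, with $\bar A=\mathcal N$ if there are none. Then $B\subseteq A$ implies $\bar B\subseteq\bar A$, and $\bar e=e$ for $e\in\mathcal E$. Let $z[A]$ agree with $z$ on $\bar A$ and with $o$ elsewhere, and put
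$$K_A(z)=\Pi_AP(z[A]).$$
The kernel $K_A$ is $\bar A$-local, and $K_{\mathcal N}=P$. These kernels need not be marginals of one another. We first remove a little mass so that the marginal identities hold as inequalities, and then restore mass so that they become equalities.

> **Algorithm 1: Trim and Complete**
> **Require:** a β-acyclic hypergraph $\mathcal H$ and a kernel $P$
> 1. Form the family $\mathcal F$ and the pairs $\mathcal R$ of Section 3.3.
> 2. Compute $G_A$ for every $A\in\mathcal F$ by Eq. (1).
> 3. In order of increasing $|A|$, compute $Q_A$ by Eq. (2).
> 4. **Return** $Q=Q_{\mathcal N}$.

**Discussion.** Passing to subnormalized strategies, and completing them when there are two parties, comes from Ito (2010) and Lancien & Winter (2016). Here the trimming is arranged to hold along a whole nested family at once. Completion then adds no further error, however deep the nesting is.

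### 3.2 Nested Trimming

This step applies to any hypergraph. Let $\mathcal R$ be a set of pairs $(C,B)$ with $B\subsetneq C\subseteq\mathcal N$, and let $\mathcal R_A$ consist of the pairs with $C\subseteq A$. Suppressing $z$, define
$$\tau_{C,B}(x_B)=\min\Big\{1,\frac{K_B(x_B)}{\Pi_BK_C(x_B)}\Big\},\qquad G_A(x_A)=K_A(x_A)\prod_{(C,B)\in\mathcal R_A}\tau_{C,B}(x_B),\tag{1}$$
where $\tau_{C,B}=1$ if the denominator vanishes.

### 3.3 Completion

Let $\nu_1$ on $\mathcal S_A$ and $\nu_2$ on $\mathcal S_B$ be nonnegative measures with the same marginal $\nu$ on $\mathcal S_{A\cap B}$. Their usual gluing is
$$(\nu_1\bowtie\nu_2)(x_{A\cup B})=\nu_1(x_A)\,\nu_2(x_B)/\nu(x_{A\cap B}),$$
with $0/0=0$. It has marginals $\nu_1$ and $\nu_2$. The marginal on the empty set is the total mass.

Number the agents as in Proposition 1, and let
$$\mathcal F=\{e\cap[v]:\ e\in\mathcal E\cup\{\mathcal N\},\ 0\le v\le n\}.$$
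The members of $\mathcal F$ with largest element $v$ form a chain. For such a member $A$, put $A'=A\setminus\{v\}$. Let $A''$ be its predecessor in the chain, or $\emptyset$ if it has none. Take $\mathcal R$ to consist of all pairs $(A,A')$ and $(A,A'')$. Starting from $Q_\emptyset=1$, set
$$Q_A=G_A+(Q_{A'}-\Pi_{A'}G_A)\bowtie(Q_{A''}-\Pi_{A''}G_A).\tag{2}$$
If $A''=\emptyset$, the glued measure lives on $\mathcal S_{A'}$, and we extend it by setting $x_v=0$.

## 4 Theoretical Analysis

In this section, we state three theorems and apply them to expected returns. The first two give the characterization. All proofs are in Appendix A.

**Theorem 1.** *(i) If $\mathcal H$ is β-acyclic, Algorithm 1 returns an exact kernel $Q$ such that, for all $z$ and all $e\in\mathcal E$,*
$$\|P(z)-Q(z)\|\le16n(m+1)\,\epsilon,\qquad \|\Pi_eP(z)-\Pi_eQ(z)\|\le9m(m+1)\,\epsilon.$$
*(ii) For all $1\le m\le n-2$, there are a β-acyclic hypergraph with these parameters and a kernel $P$ with $\epsilon\le\frac{6}{m(n-1)}$ and $\xi(P)\ge\frac12$.*

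Part (ii) shows that the global bound has the right order. Taking $m=n-2$ and adding the hyperedge $\mathcal N$ shows the same for the local bound. In the presence of a β-cycle, no bound that vanishes with $\epsilon$ holds uniformly over the spaces.

**Theorem 2.** *(i) Suppose that the shortest β-cycle of $\mathcal H$ has length $k$. For every $L=3\ell+1$ with integer $\ell\ge1$, there is a kernel $P$ with $|\mathcal S_i|\le32L$ and $|\mathcal A_i|\le2^L$ such that*
$$\epsilon\le\frac1L,\qquad \xi(P)\ge\xi_{\rm loc}(P)\ge\frac1{3k}.$$
*(ii) If $\mathcal H$ is the cycle graph on $k$ agents, every kernel satisfies $\xi(P)\le 3/k+24k\epsilon$.*

**Discussion.** On the $k$-cycle, the worst-case distance that survives as $\epsilon\to0$ is therefore $\Theta(1/k)$. For $k=3$, the proof gives a three-player game of non-signalling value at most $8/9$. This game is won with certainty by a strategy whose signalling error is at most $1/L$ on every input. Thus Holenstein's lemma has no three-party analogue, even under a worst-case hypothesis.

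Both cases occur among the hypergraphs used by Anonymous (2026). The five-user wireless network and the $4\times2$ traffic grid are β-acyclic. In the dodecahedral wireless network, the three neighbors of a vertex lie on a β-cycle. So do the four neighbors of an interior intersection in the larger grids. Theorem 2 concerns these hypergraphs, and makes no claim about the particular simulators run on them.

The counterexample uses about $1/\epsilon$ states per agent. The next theorem shows that, on a triangle, this many are needed.

**Theorem 3.** *Suppose that $|\mathcal S_i|\le q$ for all $i$. Let $\omega$ be the largest size of an intersection of two distinct hyperedges (zero if there is only one hyperedge). Let $d$ be the number of sets contained in some hyperedge.*

*(i) For every hypergraph and every kernel, $\xi(P)\le8d^4q^{\omega}\epsilon$.*

*(ii) Let $n\ge3$ and $q\ge192$, and let $\mathcal E$ consist of all sets of $n-1$ agents, so that $\omega=n-2$. Some kernel has $\epsilon\le64/q^{\omega}$ and $\xi(P)\ge1/9$.*

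The exact kernels in part (ii) are the $n$-party non-signalling strategies. For fixed $n$, their optimal rounding constant is thus $\Theta(q^{n-2})$.

We now turn to returns. Suppose that the reward is $\sum_er_e(z_e)$ with $|r_e|\le R_e$, so that there is no reward error. Fix an initial distribution and a discount factor $\gamma\in[0,1)$. Write $J(\pi\mid P)$ for the return of a decentralized policy $\pi=\prod_i\pi_i(a_i|s_i)$.

**Corollary 1.** *(i) If $\mathcal H$ is β-acyclic, the kernel $Q$ of Theorem 1 satisfies, for every $\pi$,*
$$|J(\pi\mid P)-J(\pi\mid Q)|\le\frac{18\gamma\, m(m+1)\,\epsilon}{(1-\gamma)^2}\sum_{e}R_e.$$
*(ii) For the kernel of Theorem 2(i), there are rewards with $R_e\le1$ such that, for every exact $Q$, some constant policy $\pi$ satisfies*
$$J(\pi\mid P)-J(\pi\mid Q)\ge\frac{\gamma}{3(1-\gamma)}.$$

**Discussion.** In part (ii), the sum of the surrogate returns still approximates $J(\pi\mid P)$ to within $O(\epsilon)$, by Theorem 2 of Anonymous (2026). On a hypergraph with a β-cycle, separate local models can therefore predict returns that no single exact model predicts. Requiring the local models to come from one global model can cost a constant.

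## 5 Conclusion

We showed that small per-hyperedge errors guarantee a nearby exact environment, uniformly over finite spaces, precisely when the hypergraph is β-acyclic. We found the optimal order of the constant in that case, the order of the residual distance on cycles, and the worst-case dependence on the state spaces. Our counterexample uses actions of about $1/\epsilon$ bits. We leave open whether $\mathrm{poly}(1/\epsilon)$ actions suffice.

## A Proofs of Theoretical Results

### A.1 Technical Lemmas

We repeatedly use the following elementary fact. If two probability measures both dominate a nonnegative measure $G$, their distance is at most $1-|G|$.

**Lemma 1.** *If $\bar A$ is an intersection of $j\ge0$ hyperedges, then $\|K_A(z)-\Pi_AP(z)\|\le2j\epsilon$ for all $z$. If $\mathcal H$ is β-acyclic, one can take $j\le2$.*

*Proof.* Write $\bar A=e_1\cap\dots\cap e_j$. Put $z^0=z$, and let $z^i$ agree with $z^{i-1}$ on $e_i$ and with $o$ elsewhere. Then $z^j=z[A]$. Both $\Pi_{e_i}P(z^{i-1})$ and $\Pi_{e_i}P(z^i)$ are within $\epsilon$ of the same surrogate distribution. Since $A\subseteq e_i$, each step changes $\Pi_AP$ by at most $2\epsilon$.

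Now take $j$ minimal, and suppose that $j\ge3$. For each $i$, some agent $u_i$ lies outside $e_i$ and in all the other listed hyperedges. Then $u_1,u_2,u_3$ and $e_3,e_1,e_2$ form a β-cycle. ∎

**Lemma 2.** *Suppose that $\|K_A(z)-\Pi_AP(z)\|\le\kappa$ for all $A$ and $z$. For any $\mathcal R$, the measures in Eq. (1) satisfy:*

*(a) $G_A$ is $\bar A$-local and $0\le G_A\le K_A$;*

*(b) $\Pi_BG_C\le G_B$ for every $(C,B)\in\mathcal R$;*

*(c) $1-|G_A(z)|\le2\kappa|\mathcal R_A|$.*

*Proof.* The factor $\tau_{C,B}$ is $\bar C$-local and lies in $[0,1]$, which gives (a).

For (b), the set $\mathcal R_C$ contains $\mathcal R_B$ and the further pair $(C,B)$. The corresponding factors depend on $x$ only through $x_B$. Dropping all other factors gives
$$\Pi_BG_C\le(\Pi_BK_C)\,\tau_{C,B}\prod_{\mathcal R_B}\tau\le K_B\prod_{\mathcal R_B}\tau=G_B.$$

For (c), part (a) lets us assume that $z=z[A]$, so that $K_A(z)=\Pi_AP(z)$. Hence
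$$1-|G_A(z)|\le\sum_{(C,B)\in\mathcal R_A}\mathbb E_{P(z)}[1-\tau_{C,B}].$$
Each summand is at most
$$\kappa+\mathbb E_{K_C(z)}[1-\tau_{C,B}]=\kappa+\|\Pi_BK_C(z)-K_B(z)\|.$$
Finally, $\Pi_BK_C(z)=\Pi_BP(z[C])$ and $K_B(z)=K_B(z[C])$, so the last distance is at most $\kappa$. ∎

### A.2 Theorem 1

*Proof of Theorem 1(i).* Let $A\in\mathcal F$ have largest element $v$. The sets $A'$, $A''$ and $A'\cap A''=A''\setminus\{v\}$ belong to $\mathcal F$. Every $B\in\mathcal F$ with $B\subsetneq A$ lies in $A'$ if $v\notin B$, and in $A''$ if $v\in B$.

We prove by induction on $|A|$ that $Q_A$ is well defined and $\bar A$-local, that $Q_A\ge G_A$, and that
$$\Pi_BQ_A=Q_B\quad\text{for all }B\in\mathcal F\text{ with }B\subseteq A.\tag{3}$$
For $A=\emptyset$ we have $Q_A=G_A=1$. For nonempty $A$, the two differences in Eq. (2) are nonnegative, by the induction hypothesis and Lemma 2(b). Both have the marginal $Q_{A'\cap A''}-\Pi_{A'\cap A''}G_A$, so they can be glued. It follows that $Q_A\ge G_A$ and that Eq. (3) holds for $B=A'$ and $B=A''$. By the first paragraph and the induction hypothesis, it holds for all $B$. Every ingredient of Eq. (2) is $\bar A$-local, which completes the induction.

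Taking $B=\emptyset$ shows that each $Q_A$ has mass one. Since $\Pi_eQ=Q_e$ is $e$-local, $Q$ is exact.

By Lemma 1 we may take $\kappa=4\epsilon$. Each of the $n$ chains has at most $m+1$ members, so $|\mathcal R_{\mathcal N}|\le2n(m+1)$. Both $P$ and $Q$ dominate $G_{\mathcal N}$, and Lemma 2(c) gives the global bound.

If $v$ is the $j$-th smallest element of $e$, at most $j$ members of its chain lie in $e$. Therefore $|\mathcal R_e|\le m(m+1)$. Both $Q_e$ and $K_e$ dominate $G_e$, so $\|Q_e-K_e\|\le8m(m+1)\epsilon$. Adding $\|K_e-\Pi_eP\|\le2\epsilon$ gives the local bound. ∎

*Proof of Theorem 1(ii).* Let $\mathcal E$ consist of all intervals of $[n]$ with at most $m$ elements. This hypergraph is β-acyclic. Indeed, the two hyperedges of a β-cycle through its smallest agent would meet the agents of the cycle in nested sets.

Let $\mathcal I$ be the set of hyperedges contained in $[2,n-1]$, and put
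$$M=|\mathcal I|=\sum_{j=1}^m(n-1-j)\ge\frac{m(n-1)}2.$$

*The kernel.* Take $\mathcal S_i=\mathbb Z_{2M}$. For each $I=[u,v]\in\mathcal I$, introduce four action coordinates in $\mathbb Z_{2M}$. Two belong to agents $u-1$ and $v$, and their sum is denoted $g_I^-$. The other two belong to agents $u$ and $v+1$, and their sum is denoted $g_I^+$. An agent's action is the tuple of its coordinates.

Call an interval $J$ *consistent* if $g_I^-=g_I^+$ for every $I=[u,v]\in\mathcal I$ with $[u-1,v+1]\subseteq J$. Consistency depends only on $a_J$ and passes to subintervals. For $I=[u,v]\in\mathcal I$, define
$$g_I=\begin{cases}g_I^-&\text{if }[u-1,v]\text{ is consistent},\\ g_I^+&\text{if }[u-1,v]\text{ is not consistent and }[u,v+1]\text{ is},\\ 0&\text{otherwise.}\end{cases}$$
The kernel $P$ draws $I\in\mathcal I$ uniformly, and then draws $x$ uniformly subject to $\sum_{i\in I}x_i=g_I$.

*The error.* Fix a hyperedge $J=[u,v]$. If the drawn interval $I$ is not contained in $J$, then $x_J$ is uniform. For $I\in\mathcal I$ contained in $J$, we replace $g_I$ by a function of $a_J$ as follows.

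- If $I$ contains neither $u$ nor $v$, then $g_I$ is already such a function.
- If $I=[u,w]$ with $w<v$, use $g_I^+$ when $[u,w+1]$ is consistent, and $0$ otherwise. This equals $g_I$ unless $[u-1,w]$ is consistent and $[u-1,w+1]$ is not. That happens for at most one $w$.
- If $I=[w,v]$ with $w>u$, use $g_I^-$ when $[w-1,v]$ is consistent, and $0$ otherwise. This equals $g_I$ unless $[w,v]$ is consistent and $[w-1,v]$ is not. That also happens for at most one $w$.
- If $I=J$, use $0$.

For each $a$, at most three values change. The resulting surrogate shows that $\epsilon\le3/M$.

*The distance.* Let $Q$ be exact, and fix $s$. Draw $a$ uniformly among the joint actions for which $[1,n]$ is consistent, and draw $x\sim Q(s,a)$. The blocks of four coordinates are independent. In the block of $I=[u,v]$, the two coordinates of $u$ and $v$ and the common value $g_I=g_I^-=g_I^+$ are independent and uniform. So $g_I$ is uniform and independent of $a_I$. By exactness it is also independent of $x_I$.

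The event that $\sum_{i\in I}x_i=g_I$ for some $I\in\mathcal I$ thus has probability at most $M/(2M)=1/2$. Under $P$ it has probability one for every $a$. Hence $\|P(s,a)-Q(s,a)\|\ge1/2$ for some $a$. ∎

### A.3 Theorem 2

Name the agents of a shortest β-cycle $1,\dots,k$, with indices modulo $k$. Every other agent is given one state and one action.

**Lemma 3.** *Every hyperedge either contains $[k]$ or meets it in a subset of some $\{j,j+1\}$.*

*Proof.* Suppose that $T=e\cap[k]$ is a proper subset of $[k]$ with at least two elements. Start from an agent outside $T$ and walk along the cycle in both directions until reaching $T$. This gives an arc of at least three agents that meets $T$ exactly in its two distinct endpoints. The hyperedges along the arc, together with $e$, form a β-cycle. By minimality the arc contains all $k$ agents, so $T$ is a consecutive pair. ∎

The next lemma gives constraints that cannot all hold, although any proper subset of them can. It plays the role of the frustrated triangle in the anticorrelation game. Let $d_H$ be the Hamming distance, and put $c_j=4$ for $j\le3$ and $c_j=0$ for $4\le j\le k$.

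**Lemma 4.** *(a) No $b_1,\dots,b_k\in\mathbb F_2^5$ satisfy $d_H(b_j,b_{j+1})=c_j$ for all $j$.*

*(b) For every $T\subsetneq[k]$, there is a distribution $\nu_T$ on $(\mathbb F_2^5)^k$ with the following marginals. The pair $(b_j,b_{j+1})$ is uniform among the pairs at distance $c_j$ if $j\in T$, and among the pairs at distance $2$ if $j\notin T$.*

*Proof.* In (a), the points $b_1,b_2,b_3$ would have pairwise distances $4$, with sum $12$. Each of the five coordinates contributes at most $2$ to that sum, a contradiction.

For (b), we first find differences $y_j\in\mathbb F_2^5$ of the prescribed weights with $\sum_jy_j=0$. Let $h=|T\cap[3]|$ and $p=k-|T|$, so that $p\ge\max\{1,3-h\}$. Choose the $h$ vectors of weight $4$ to be distinct. Their sum has weight $0,4,2,2$ for $h=0,1,2,3$ respectively. It is therefore a sum of two vectors of weight $2$ if $h\le1$, and is itself such a vector if $h\ge2$. Any vector of weight $2$ splits into two vectors of weight $2$, so the sum can be written with exactly $p$ of them.

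These differences determine a configuration $b$ with the prescribed distances. Apply a uniformly random permutation of the five coordinates, followed by a uniformly random translation. ∎

*The kernel.* For $j\in[k]$, take $\mathcal A_j=\mathbb F_2^L$ and $\mathcal S_j=[L]\times\mathbb F_2^5$, and write $x_j=(\lambda_j,b_j)$. We call $\lambda_j$ the label of agent $j$. Define $\Lambda_j\subseteq[L]$, as a function of $(a_j,a_{j+1})$, as follows.

- For $j\le3$, if $d_H(a_j,a_{j+1})=2\ell$, then $\Lambda_j$ is the set of $\ell+1$ coordinates on which the two actions agree. Otherwise it is empty.
- For $j\ge4$, if $a_j=a_{j+1}$, then $\Lambda_j=[L]$. Otherwise it is empty.

The set $\bigcap_j\Lambda_j$ has at most one element. Indeed, if it is nonempty, then $a_1,a_2,a_3$ have pairwise distances $2\ell$. Each of the $3\ell+1$ coordinates contributes $0$ or $2$ to their sum $6\ell$, so the three actions agree in exactly one coordinate.

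The kernel $P$ ignores the current state. It draws $\lambda$ uniformly from $[L]\setminus\bigcap_j\Lambda_j$, draws $b\sim\nu_T$ with $T=\{j:\lambda\in\Lambda_j\}$, and outputs $x_j=(\lambda,b_j)$. Define the violation events
$$V_j=\{\lambda_j\ne\lambda_{j+1}\}\ \cup\ \{\lambda_j\in\Lambda_j\text{ and }d_H(b_j,b_{j+1})\ne c_j\}.$$
Under $P$, each $V_j$ has probability zero for every joint action.

**Lemma 5.** *There is a distribution $\zeta$ on joint actions with the following property. Let $(\sigma_a)_{a\in\mathcal A}$ be distributions on $\mathcal S$ such that, for each $j$, the law of $(x_j,x_{j+1})$ under $\sigma_a$ depends only on $(a_j,a_{j+1})$. Then*
$$\mathbb E_{a\sim\zeta}\sum_{j=1}^k\sigma_a(V_j)\ge\frac13.$$

*Proof.* Draw $\lambda^*\in[L]$ uniformly, and partition the remaining coordinates uniformly into blocks $B_1,B_2,B_3$ of size $\ell$. Draw $a_1$ uniformly and independently. For $j=1,2,3$, obtain $a_{j+1}$ from $a_j$ by flipping the coordinates outside $B_j\cup\{\lambda^*\}$. Each coordinate is flipped twice or not at all, so the third step returns to $a_1$. Set all remaining actions equal to $a_1$. This defines $\zeta$. Finally, draw $x\sim\sigma_a$.

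We have $\Lambda_j=B_j\cup\{\lambda^*\}$ for $j\le3$ and $\Lambda_j=[L]$ for $j\ge4$. Each single action $a_j$ is independent of $(\lambda^*,B_1,B_2,B_3)$. Hence, given $(a_j,a_{j+1})$, the label $\lambda^*$ is uniform on $\Lambda_j$. By hypothesis, this remains true after conditioning also on $(x_j,x_{j+1})$. These four variables determine $V_j$ and $\lambda_j$, so
$$\Pr[V_j\text{ and }\lambda_j=\lambda^*]\le\frac{\Pr[V_j]}{\ell+1}.\tag{4}$$

The law of $x_1$ under $\sigma_a$ is a function of $(a_1,a_2)$, and also of $(a_k,a_1)$. Since $a$ ranges over a product set and $k\ge3$, it is a function of $a_1$ alone. Thus $x_1$ is independent of $\lambda^*$, and $\Pr[\lambda_1=\lambda^*]=1/L$.

If $\lambda_1=\lambda^*$, then $V_j$ occurs for some $j$ with $\lambda_j=\lambda^*$. When the labels are not all equal, take the first $j$ with $\lambda_{j+1}\ne\lambda^*$. When they are all equal, use $\lambda^*\in\bigcap_j\Lambda_j$ and Lemma 4(a). Summing Eq. (4) over $j$ now gives
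$$\sum_j\Pr[V_j]\ge\frac{\ell+1}{L}\ge\frac13.\qquad∎$$

*Proof of Theorem 2(i).* We bound the error in each case of Lemma 3. A hyperedge that contains all or none of $[k]$ has error zero. If it meets $[k]$ in $\{j,j+1\}$, use the following surrogate. Draw the common label $\lambda$ uniformly from all of $[L]$. Then draw a uniform pair at distance $c_j$ if $\lambda\in\Lambda_j$, and at distance $2$ otherwise. If the hyperedge meets $[k]$ in $\{j\}$, use the uniform distribution on $\mathcal S_j$. In both cases, by Lemma 4(b), the surrogate differs from the true marginal only in the law of $\lambda$. The error is therefore at most $1/L$.

Let $Q$ be exact, and fix $s$. Lemma 5 applies to $\sigma_a=Q(s,a)$, so $\sigma_a(V_j)\ge1/(3k)$ for some $a$ and $j$. For this $a$, the event $V_j$ depends only on $x_{e_j}$ and has probability zero under $P$. Hence $\xi_{\rm loc}(P)\ge1/(3k)$. ∎

For $k=3$, the game mentioned in Section 4 draws its questions from $\zeta$ and is won when no $V_j$ occurs. By Lemma 5, every non-signalling strategy loses with probability at least $1/9$.

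*Proof of Theorem 2(ii).* Every nonempty set lies in at most two edges, so Lemma 2 applies with $\kappa=4\epsilon$. Let $\mathcal R$ consist of the $3k$ pairs $(\mathcal N,e)$ and $(e,\{i\})$ with $i\in e\in\mathcal E$. Then $G=G_{\mathcal N}$ has mass at least $1-24k\epsilon$, and $G_{\{i\}}=K_{\{i\}}$. For $e=\{i,j\}$, define
$$Q_e=G_e+(K_{\{i\}}-\Pi_{\{i\}}G_e)\bowtie(K_{\{j\}}-\Pi_{\{j\}}G_e).$$
This is an $e$-local probability kernel with marginals $K_{\{i\}}$ and $K_{\{j\}}$. The measures $D_e=Q_e-\Pi_eG$ are nonnegative and agree on shared agents.

Let $W_i$ be obtained by gluing the measures $D_e$ successively along the path $\mathcal N\setminus\{i\}$ and setting $x_i=0$. Let $E_U$ be the operator on measures that resets the coordinates in $U$ to $0$. Then $\Pi_eW_i=D_e$ if $i\notin e$, and $\Pi_eW_i=E_{\{i\}}D_e$ if $i\in e$.

Partition the cycle into independent sets $U_1,U_2,U_3$, and put
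$$Q=\Big(1-\frac3k\Big)G+\frac1k\sum_{c=1}^3E_{U_c}G+\frac1k\sum_{i=1}^kW_i.$$
For $e=\{i,j\}$, the identity $\Pi_eG+D_e=Q_e$ gives
$$\Pi_eQ=\Big(1-\frac2k\Big)Q_e+\frac1kE_{\{i\}}Q_e+\frac1kE_{\{j\}}Q_e.$$
The right side is an $e$-local probability kernel, so $Q$ is exact. Both $P$ and $Q$ dominate $(1-3/k)G$, which proves the bound. ∎

### A.4 Theorem 3

For the upper bound, we pass to an exact signed kernel and then repair its negative entries, as Chiesa et al. (2019) do for binary outputs. Trimming first confines the negative entries to the overlaps of hyperedges, which yields the exponent $\omega$.

*Proof of Theorem 3(i).* The hyperedge $\mathcal N$ imposes no constraint, so we may assume that $\mathcal N\notin\mathcal E$. Let $\mathcal D$ be the family of the $d$ sets contained in some hyperedge. Since $|\mathcal E|\le d$, Lemma 2 applies with $\kappa=2d\epsilon$. Take $\mathcal R=\{(\mathcal N,A):A\in\mathcal D\}$ and $G=G_{\mathcal N}$. For $A\in\mathcal D$, the measure $D_A=K_A-\Pi_AG$ is then nonnegative, with mass at most $\eta=4d^2\epsilon$.

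Write $\delta$ for a point mass. For a measure $\nu$ on $\mathcal S_A$, define a signed measure on $\mathcal S$ by
$$\Phi_A\nu=\sum_{y\in\mathcal S_A}\nu(y)\bigotimes_{i\in A}(\delta_{y_i}-\delta_0)\otimes\bigotimes_{i\notin A}\delta_0.$$
Then $\Pi_B\Phi_A\nu=0$ unless $A\subseteq B$. Expanding $\delta_{y_i}=(\delta_{y_i}-\delta_0)+\delta_0$ shows that, for any measure $\nu$ on $\mathcal S_e$,
$$\sum_{A\subseteq e}\Phi_A\Pi_A\nu=\nu\otimes\bigotimes_{i\notin e}\delta_0.\tag{5}$$

Put $\Theta=\sum_{A\in\mathcal D}\Phi_AD_A$. By Eq. (5) applied to $\Pi_eG$,
$$\Pi_e(G+\Theta)=\Pi_e\sum_{A\subseteq e}\Phi_AK_A.$$
The right side is $e$-local, because $\bar A\subseteq e$. Its entries sum to one, because only $A=\emptyset$ contributes to that sum.

It remains to restore nonnegativity. Fix $x$, and let $B=\{i:x_i\ne0\}$. Only sets $A\supseteq B$ contribute to $\Theta(x)$. There are three cases.

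- If $B$ lies in no hyperedge, then $\Theta(x)=0$.
- If $B$ lies in exactly one hyperedge $e$, then every $A\in\mathcal D$ containing $B$ has $\bar A=e$, and so $D_A=\Pi_AD_e$. Eq. (5) gives $\Theta(x)=D_e(x_e)\ge0$.
- Otherwise $B\in\mathcal D$ and $|B|\le\omega$. There are at most $dq^\omega$ such states, and each satisfies $|\Theta(x)|\le d\eta$.

Let $W$ put mass $d\eta$ on each state of the third kind. It does not depend on $z$, and $\Theta+W\ge0$. Hence $Q=(G+\Theta+W)/(1+|W|)$ is an exact kernel. Both $P$ and $Q$ dominate $G/(1+|W|)$, so
$$\xi(P)\le\eta+|W|\le2d^2q^\omega\eta=8d^4q^\omega\epsilon.\qquad∎$$

*Proof of Theorem 3(ii).* Let $L$ be the largest integer congruent to $1$ modulo $3$ that is at most $q^{n-3}\lfloor q/32\rfloor$. Since $q\ge192$, we have $L\ge4$ and $L\ge q^{n-3}(q/32-3)\ge q^{n-2}/64$. Fix an injective encoding of $[L]$ in $[q]^{n-3}\times[\lfloor q/32\rfloor]$, and a left inverse defined on all strings.

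Take the kernel of Appendix A.3 with $k=3$, and store its output as follows. Agents $4,\dots,n$ have one action each and hold the first $n-3$ digits of $\lambda$. Agent $j\le3$ holds the last digit and $b_j$. Every agent then has at most $q$ states.

A hyperedge containing agents $1,2,3$ has error zero. The next state of any other hyperedge is a function of one original pair $(x_j,x_{j+1})$, whose two agents it contains. Its error is therefore at most $1/L$.

Let $Q$ be exact, and fix $s$. For $j\le3$, decode $(\lambda_j,b_j)$ from the states of agents $j,4,\dots,n$. The law of each decoded pair depends only on $(a_j,a_{j+1})$. By Lemma 5, some $V_j$ has probability at least $1/9$ under $Q$ for some $a$. It has probability zero under $P$. ∎

### A.5 Corollary 1

*Proof.* Part (i) is the usual simulation argument, as in Lemma 6 of Anonymous (2026). Put $\eta=9m(m+1)\epsilon$. Let $\Xi_t$ be the distance between the laws of $z_e$ at time $t$ under $P$ and under $Q$. Then $\Xi_0=0$. The next-state law $\Pi_eP(z)$ is within $\eta$ of the $e$-local kernel $Q_e$, and $a_e$ is drawn from $s_e$ by the same rule in both models. Hence $\Xi_{t+1}\le\Xi_t+\eta$, and
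$$|J(\pi\mid P)-J(\pi\mid Q)|\le\sum_e2R_e\sum_{t\ge0}\gamma^tt\eta=\frac{2\gamma\eta}{(1-\gamma)^2}\sum_eR_e.$$

For part (ii), let $r_{e_j}=-\mathbf 1[V_j]$, evaluated at the current state and action, and let all other rewards vanish. Let $\pi_a$ be the policy that always plays $a$. The expected reward at time $0$ is the same in both models. Under $P$, all later rewards are zero.

Under an exact $Q$, induction on $t$ shows that the law of $s_e$ at time $t$ under $\pi_a$ depends only on $a_e$. Lemma 5 therefore applies at every time $t\ge1$, with the same distribution $\zeta$. It gives
$$\mathbb E_{a\sim\zeta}\big[J(\pi_a\mid P)-J(\pi_a\mid Q)\big]\ge\sum_{t\ge1}\frac{\gamma^t}3=\frac{\gamma}{3(1-\gamma)},$$
and some $a$ attains at least the average. ∎
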